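# On Irregular Linear Quadratic Control: The Role of the Moment Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** In irregular stochastic linear quadratic (LQ) control some inputs carry no penalty. The usual requirement $E\int|u|^2dt<\infty$ is then a real constraint, because a finite cost does not imply it. We ask how much of the theory depends on this requirement. For time-invariant systems with positive semi-definite weights, we replace it by $E(\int|u|^2dt)^{p/2}<\infty$. We show that a subspace recursion with $\ell\le n$ layers and one nonsingular Riccati equation give the optimal cost for all $p\le 50^{-\ell}$. For these $p$, a controller is optimal exactly when it obeys one feedback relation and a terminal constraint $Mx(T)=0$ with an explicit $M$. The exponential smallness is unavoidable: for every $\ell\ge2$ the formula can fail at $p=12\cdot4^{-\ell}$. The same formula is the limit of the classical problem when the realized cost is capped at a high level. If the Riccati equation is regular with a bounded gain, all $p>1$ give the same optimal cost. Otherwise the optimal cost can jump exactly at $p=2$, and a unique optimal controller can lack every moment above the second.

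**Index Terms:** Irregular LQ control; Riccati equation; Admissible controllers; Terminal constraint; Local martingale.

## I. Introduction

Let the state $x\in\mathbb R^n$ and the input $u\in\mathbb R^m$ be related by

$$dx=(Ax+Bu)dt+(\bar Ax+\bar Bu)dw,\qquad x(t_0)=x_0, \tag{1}$$

where $w$ is a scalar Brownian motion and $0\le t_0<T$. The realized cost and its mean are

$$\mathcal J(u)=\int_{t_0}^T(x'Qx+u'Ru)dt+x(T)'Hx(T),\qquad J(u)=E\mathcal J(u). \tag{2}$$

**Assumption 1.** All matrices in (1) and (2) are constant, and $Q,R,H\ge0$.

This assumption is in force throughout. Write $\|u\|=(\int_{t_0}^T|u|^2dt)^{1/2}$, which is a random variable. Let $\mathcal U_0$ consist of the progressively measurable $u$ with $\|u\|<\infty$ a.s. For such $u$, (1) has a unique continuous solution and $J(u)\in[0,\infty]$ is defined. For $p>0$, put $\mathcal U_p=\{u\in\mathcal U_0:E\|u\|^p<\infty\}$.

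**Problem (LQ$_p$):** Determine $V_p(t_0,x_0)=\inf_{u\in\mathcal U_p}J(u)$ and the controllers that attain it.

The classical problem is $p=2$. Its Riccati equation is

$$0=\dot P+A'P+PA+\bar A'P\bar A+Q-\Gamma'\Upsilon^\dagger\Gamma, \tag{3}$$

with $\Upsilon=R+\bar B'P\bar B$, $\Gamma=B'P+\bar B'P\bar A$ and $P(T)=H$. A solution is called *regular* if $\operatorname{Range}\Gamma\subseteq\operatorname{Range}\Upsilon$. The related work falls into four groups.

- **Deterministic singular control.** A finite recursion produces the strongly reachable subspace, along which impulses move the state at no cost. Factoring out this subspace leaves a nonsingular problem [3], [4].
- **Stochastic problems with $p=2$.** Sun, Li and Yong [5] and Wang, Sun and Yong [6] describe the optimal cost and solvability through limits of regularized problems. Zhang, Yang and Meng [7] describe the optimal cost by a Riccati equation with an additional unknown measure. Zhang and Xu [1] proposed to treat irregularity by finitely many layers followed by a terminal constraint $Mx(T)=0$, with terminal values left to be chosen. In [2], they prove that a regular problem plus a terminal constraint characterizes solvability for deterministic systems. For stochastic systems they prove sufficiency, under additional assumptions.
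- **Controllability.** Goreac [8] and Lü and Wang [9] give finite tests for approximate and null controllability in $\mathcal U_2$. Controls with moments of order greater than one are studied in [10]. Systems with uncontrolled diffusion are treated pathwise in [11].
- **Stochastic integrals without moments.** Dudley [12] showed that every Wiener functional is a stochastic integral of a process in $\mathcal U_0$. Garling [13] obtained a version with moments of order $p<1$. In finance such integrands are known as doubling strategies [14].

If $R>0$, every controller of finite cost lies in $\mathcal U_2$, so all $p\le2$ give the same problem. If $R$ is singular, the choice $p=2$ restricts the very inputs that cause irregularity. This raises a question: *how does irregular LQ control depend on $p$, and is there a class of controllers for which finitely many layers and a terminal constraint describe every problem?*

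*Example.* Take $dx=u\,dw$, $x(0)=1$ and $J=Ex(1)^2$. Then $V_2=1$. However, the process

$$x(t)=(1-t)^{-1/2}\exp\Big(-\frac{w(t)^2}{2(1-t)}\Big)$$

solves (1) for a controller in $\mathcal U_0$ and satisfies $x(1)=0$ a.s. Hence $V_0=0$.

This effect is classical. For a general system, the difficulty is to use it while keeping the *expected* quadratic running cost under control. The same input also enters the drift, and its effect has to pass through several further states.

Our results are as follows.

Firstly, for $0\le p\le50^{-\ell}$, where $\ell\le n$ is the number of layers in a subspace recursion, we compute $V_p$ from one nonsingular Riccati equation (Theorem 2). No rank or definiteness condition beyond Assumption 1 is needed. The formula also has a meaning inside $\mathcal U_2$ (Corollary 1).

Secondly, for these $p$ we characterize the optimal controllers. The description proposed in [1], [2] becomes necessary and sufficient for solvability from every initial state, and $M$ is explicit (Theorem 4). For $p\le50^{-n}$ we also find exactly which states can be steered to zero (Theorem 3).

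Thirdly, we show that the largest exponent valid for all problems with $\ell\ge2$ layers lies between $50^{-\ell}$ and $12\cdot4^{-\ell}$ (Theorem 5). Near $p=2$ nothing changes if (3) has a regular solution with bounded gain (Theorem 1). Without this hypothesis, the exponent $2$ can be neither lowered nor raised without changing the answer (Theorem 6).

Section II constructs the layers. Sections III and IV treat the regular and the general case. Section V concerns the terminal constraint, Section VI gives examples, and Section VII concludes.

*Notation.* A prime denotes the transpose and $\dagger$ the Moore–Penrose inverse. The filtration $(\mathcal F_t)_{t\ge0}$ is the augmented filtration of $w$. We write $L^q$ for $L^q(\Omega)$, also when $q<1$. Integrals without limits run from $t_0$ to the current time. The constant $C$ may change from line to line.

## II. Definitions and Preliminaries

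**Definition 1.** Problem (LQ$_p$) is *solvable* at $(t_0,x_0)$ if the infimum $V_p(t_0,x_0)$ is attained.

Clearly $V_p$ is nondecreasing in $p$. It is constant for $p\ge2$, since $J$ is continuous on $\mathcal U_2$ and bounded controllers are dense there.

We use Hölder's inequality for all positive exponents. We also use the Burkholder–Davis–Gundy (BDG) inequality [15, Ch. IV]: for a continuous local martingale $Z$ starting at zero and any $q>0$, the quantities $E\sup|Z|^q$ and $E\langle Z\rangle_T^{q/2}$ are comparable.

**Lemma 1.** If $dy=(Ay+f)dt+(\bar Ay+g)dw$ and $y(t_0)=y_0$, then for every $q>0$

$$E\sup|y|^q\le C\big(|y_0|^q+E\|f\|^q+E\|g\|^q\big). \tag{4}$$

Here $C$ depends only on $q$, $n$, $T$ and a bound for $A,\bar A$.

For $q\ge2$ this is the standard estimate [16, Ch. 1]. For $q<2$, apply the case $q=2$ to stopped $f,g$ and use Lenglart's domination inequality [15, Ch. IV].

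**Definition 2 (Layers).** Put $S_0=\{0\}$ and

$$N_k=(S_k\cap\ker Q)\times\ker R,\qquad S_{k+1}=[A\ \ B]N_k+[\bar A\ \ \bar B]N_k. \tag{5}$$

By induction the subspaces $S_k$ increase. The *number of layers* $\ell\le n$ is the first $k$ with $S_{k+1}=S_k$. We write $S=S_\ell$ and $N=N_\ell$.

For $\bar A=0$ and $\bar B=0$, (5) is the deterministic recursion of [3], [4], and the reduction below is modelled on theirs. The new feature is that diffusion directions enter on the same footing as drift directions. The example in Section I shows that this is wrong for $p=2$.

Let $\pi$ be the orthogonal projector onto $S^\perp$, and let $\rho=I-\pi$. Choose $F,G$ so that the columns of $\begin{bmatrix}F\\G\end{bmatrix}$ are an orthonormal basis of the orthogonal complement of $N$ in $S\times\mathbb R^m$. Every pair $(x,u)$ can be written uniquely as

$$x=\xi+Fv+\sigma,\qquad u=Gv+z,\qquad \xi=\pi x,\quad(\sigma,z)\in N. \tag{6}$$

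Both $[A\ B]$ and $[\bar A\ \bar B]$ map $N$ into $S$. Therefore (1) implies

$$d\xi=(A_*\xi+B_*v)dt+(\bar A_*\xi+\bar B_*v)dw,\qquad \xi(t_0)=\pi x_0, \tag{7}$$

where

$$A_*=\pi A\pi,\quad B_*=\pi(AF+BG),\quad \bar A_*=\pi\bar A\pi,\quad \bar B_*=\pi(\bar AF+\bar BG).$$

The running cost also does not involve $(\sigma,z)$:

$$x'Qx+u'Ru=(\xi+Fv)'Q(\xi+Fv)+v'G'RGv. \tag{8}$$

The kernel of the form $x'Qx+u'Ru$ on $S\times\mathbb R^m$ is exactly $N$. Hence $R_*=F'QF+G'RG>0$.

For the terminal cost, put

$$M=H\rho(\rho H\rho)^\dagger\rho H,\qquad H_*=H-M,\qquad \Xi=I-(\rho H\rho)^\dagger\rho H. \tag{9}$$

The vector $\Xi x$ minimizes $y'Hy$ over $y\in x+S$, and the minimum is $x'H_*x$. Thus $M\ge0$, $H_*=\pi H_*\pi\ge0$ and $\pi\Xi=\pi$.

Let $J_*(v)$ be the cost for (7) with running cost (8) and terminal weight $H_*$. We call its minimization the *reduced problem*. Its cost is nonnegative and its control weight is positive definite. By the standard theory [16, Ch. 6], the equation

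$$0=\dot\Pi+A_*'\Pi+\Pi A_*+\bar A_*'\Pi\bar A_*+\pi Q\pi-\Gamma_*'\Upsilon_*^{-1}\Gamma_*,\qquad\Pi(T)=H_*, \tag{10}$$

$$\Upsilon_*=R_*+\bar B_*'\Pi\bar B_*,\qquad\Gamma_*=B_*'\Pi+\bar B_*'\Pi\bar A_*+F'Q\pi,$$

has a unique smooth solution $\Pi=\pi\Pi\pi\ge0$ on $[0,T]$. Put $K=-\Upsilon_*^{-1}\Gamma_*$. Whenever $E\|v\|^2<\infty$,

$$J_*(v)=x_0'\Pi(t_0)x_0+E\int_{t_0}^T(v-K\xi)'\Upsilon_*(v-K\xi)dt. \tag{11}$$

If $v$ has dimension zero, the terms involving it are absent.

**Lemma 2.** For $u\in\mathcal U_0$ and any stopping time $\tau\in[t_0,T]$,

$$E\int_{t_0}^\tau|v|^2dt\le C\Big(|x_0|^2+E\int_{t_0}^\tau(x'Qx+u'Ru)dt\Big). \tag{12}$$

If $J(u)<\infty$, then

$$J(u)=x_0'\Pi(t_0)x_0+E\int_{t_0}^T(v-K\xi)'\Upsilon_*(v-K\xi)dt+Ex(T)'Mx(T). \tag{13}$$

*Proof.* By (8) and $R_*>0$, we have $|v|^2\le C(x'Qx+u'Ru+|\xi|^2)$. Let $\tau_j$ be the minimum of $\tau$ and the first time at which $\int|v|^2dt=j$. Put $\psi(t)=E\int_{t_0}^{t\wedge\tau_j}|v|^2ds$.

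Estimate (4), applied to (7) with the stopped control, gives $E|\xi(t\wedge\tau_j)|^2\le C(|x_0|^2+\psi(t))$. So $\psi(t)$ is at most the right side of (12) plus $C\int\psi\,ds$. Gronwall's inequality and $j\to\infty$ give (12).

Finally, $J(u)=J_*(v)+Ex(T)'Mx(T)$. If this is finite, (12) with $\tau=T$ allows us to use (11), which yields (13). ∎

## III. Optimal Control with Regular Riccati Equation

We begin with the case in which the classical answer is insensitive to $p$. The proof is the usual duality argument.

**Theorem 1.** Suppose that (3) has a regular solution on $[t_0,T]$ with $P(T)=H$, and that $K_0=-\Upsilon^\dagger\Gamma$ is bounded. Then for every $p>1$ the feedback $u=K_0x$ is optimal for Problem (LQ$_p$), and $V_p(t_0,x_0)=x_0'P(t_0)x_0$.

*Proof.* Let $(x^*,u^*)$ be the closed-loop pair. The variable $\sup|x^*|$ has all moments. Put $\lambda=Px^*$ and $\mu=P(\bar A+\bar BK_0)x^*$. By (3) and regularity,

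$$d\lambda=-(A'\lambda+\bar A'\mu+Qx^*)dt+\mu\,dw,\qquad Ru^*+B'\lambda+\bar B'\mu=0.$$

For $u\in\mathcal U_p$, Itô's formula gives $d(x'\lambda)=-(x'Qx^*+u'Ru^*)dt+g\,dw$, where

$$\|g\|\le C(\sup|x|+\|u\|)\sup|x^*|.$$

Since $p>1$, (4) and Hölder's inequality show that $\|g\|\in L^1$. Hence $\int g\,dw$ is a martingale, and

$$E\Big[\int_{t_0}^T(x'Qx^*+u'Ru^*)dt+x(T)'Hx^*(T)\Big]=x_0'P(t_0)x_0.$$

Taking $u=u^*$ identifies the right side with $J(u^*)$. The Cauchy–Schwarz inequality then gives $J(u^*)\le J(u)$. ∎

## IV. Solution to Irregular LQ Control

No hypothesis on (3) is made in this section. Lemma 2 gives $V_0\ge x_0'\Pi(t_0)x_0$. To reach this bound, we must move the state along $S$ almost for free. We first do this for one scalar input, and then remove the layers one at a time.

### A. A Scalar Input

For $0\le t<1$, let $\zeta,\alpha,\beta$ be the values of $\phi,\partial_y\phi,\partial_y^2\phi$ at $(s,y)=(1-t,w(t))$, where

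$$\phi(s,y)=s^{-1/2}e^{-y^2/(2s)}.$$

Set all three equal to zero for $t\ge1$. They are continuous because $w(1)\ne0$ a.s. The heat equation for $\phi$ and Itô's formula give

$$\zeta(t)=1+\int_0^t\alpha\,dw,\qquad\alpha(t)=\int_0^t\beta\,dw.$$

The process $\zeta$ is a familiar strict local martingale. It will play the part of the impulse in the deterministic theory.

**Lemma 3.** The variables $(\int_0^1\zeta^2dt)^{1/2}$ and $\int_0^1|\alpha|dt$ belong to $L^2$. The variable $X=(\int_0^1\beta^2dt)^{1/2}$ belongs to $L^r$ for every $r<1/2$.

*Proof.* Write $s=1-t$. For $j=0,1,2$ and $c>0$,

$$|\partial_y^j\phi(s,y)|\le Cs^{-(j+1)/2}e^{-y^2/(4s)},\qquad Ee^{-cw(t)^2/s}\le C_c\sqrt s.$$

Thus $E\zeta(t)^2\le Cs^{-1/2}$ and $(E\alpha(t)^2)^{1/2}\le Cs^{-3/4}$. Integration and Minkowski's inequality prove the first statement.

Put $s_j=2^{-j}$ and $t_j=1-s_j$. On $[t_j,t_{j+1}]$ we have $\beta^2\le Cs_j^{-3}e^{-w(t)^2/(2s_j)}$. A Gaussian integration gives

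$$E\Big[\int_{t_j}^{t_{j+1}}\beta^2dt\,\Big|\,\mathcal F_{t_j}\Big]\le Cs_j^{-2}e^{-w(t_j)^2/(3s_j)}.$$

By the conditional Jensen inequality, $E(\int_{t_j}^{t_{j+1}}\beta^2dt)^{r/2}\le Cs_j^{1/2-r}$. These bounds are summable for $r<1/2$, and $y\mapsto y^{r/2}$ is subadditive. ∎

For $0<q\le1$, let $\mathcal H^q$ be the space of processes $Y=Y^a+Y^c$ on $[t_0,T]$ such that

- $Y^a$ is adapted, càdlàg and of finite variation;
- $Y^c$ is a continuous local martingale starting at zero;
- $|Y^a(t_0)|+\operatorname{Var}(Y^a)+\langle Y^c\rangle_T^{1/2}\in L^q$.

For vector processes this is understood componentwise. By BDG, $\sup|Y|\in L^q$. Hence inputs in $\mathcal H^q$ belong to $\mathcal U_q$, and $\mathcal H^q$ is stable under multiplication by $1_{[t_0,\theta)}$ for a fixed time $\theta$.

**Lemma 4.** Let $Y\in\mathcal H^q$ be scalar and let $\delta>0$. There are stopping times $\tau_i\in[t_0,T]\cup\{\infty\}$, $\mathcal F_{\tau_i}$-measurable signs $\epsilon_i$, and an integer-valued $\nu\in L^{q/2}$ such that $\tau_i=\infty$ for $i>\nu$ and

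$$\Big|Y(t)-\delta\sum_{i\ge1}\epsilon_i1_{\{t\ge\tau_i\}}\Big|\le3\delta,\qquad t_0\le t\le T. \tag{14}$$

The times $\tau_i$ need not be ordered.

*Proof.* Use the Jordan decomposition to write $Y^a$ as a difference of two nonnegative nondecreasing processes. For each of them, take the first times at which it is at least $\delta,2\delta,\dots$. The number of these times is in $L^q$.

For $Y^c$, take the successive times at which it has moved by $\delta$ from its last recorded value. Let $\nu^c$ be their number. By the Dambis–Dubins–Schwarz theorem [15, Ch. V], $Y^c$ is a Brownian motion evaluated at $\langle Y^c\rangle$. So $\nu^c\ge k$ forces $\langle Y^c\rangle_T$ to be at least a sum of $k$ independent Brownian exit times from $(-\delta,\delta)$, each of mean $\delta^2$. Chernoff's bound gives

$$\Pr(\nu^c\ge k)\le\Pr(\langle Y^c\rangle_T\ge k\delta^2/2)+e^{-ck}$$

for some $c>0$. Hence $\nu^c\in L^{q/2}$.

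Interlace the three sequences, with the appropriate signs, and let $\nu$ be three times the largest of the three counts. ∎

The next lemma is the main step. It says that the drift effect and the diffusion effect of a single input can be prescribed independently, with errors that are small in mean square.

**Lemma 5.** Let $Y,\bar Y\in\mathcal H^q$ be scalar and let $\varepsilon>0$. There is $a\in\mathcal H^{q/50}$ such that

$$E\Big\|\int a\,dt-Y\Big\|^2+E\Big\|\int a\,dw-\bar Y\Big\|^2\le\varepsilon.$$

*Proof.* Fix $\delta>0$ and put $h_i=i^{-3}$, so that $\sum\sqrt{h_i}<\infty$. The constants $C$ in this proof do not depend on $\delta$.

*The drift.* Apply Lemma 4 to $Y$ and set

$$a_1=\delta\sum_i\epsilon_ih_i^{-1}1_{[\tau_i,\tau_i+h_i)}.$$

The integral of the $i$th term differs from the $i$th step in (14) only on an interval of length $h_i$, and there by at most $\delta$. Therefore

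$$\Big\|\int a_1dt-Y\Big\|\le3\delta\sqrt T+\delta\sum_i\sqrt{h_i}\le C\delta.$$

Moreover, $|a_1(t_0)|+\operatorname{Var}(a_1)\le2\delta\nu^4$ and $\|a_1\|\le\delta\nu^{5/2}$. Hence $a_1\in\mathcal H^{q/8}$ and

$$Z:=\bar Y-\int a_1dw\in\mathcal H^{q/5}.$$

*The diffusion.* Apply Lemma 4 to $Z$, and reuse the symbols $\tau_i,\epsilon_i,\nu$. Now $\nu\in L^{q/10}$. Let $\zeta_i,\alpha_i,X_i$ be the objects of Lemma 3 built from the Brownian motion

$$r\mapsto h_i^{-1/2}\big[w(\tau_i\wedge T+h_ir)-w(\tau_i\wedge T)\big].$$

With $r_i=(t-\tau_i)/h_i$, set

$$a_2(t)=-\delta\sum_i\epsilon_ih_i^{-1/2}\alpha_i(r_i)1_{\{t\ge\tau_i\}}.$$

Almost surely only finitely many terms are nonzero, and

$$\int a_2dw=\delta\sum_i\epsilon_i\big[1-\zeta_i(r_i)\big]1_{\{t\ge\tau_i\}}.$$

Consequently,

$$\Big\|\int a_2dw-Z\Big\|\le3\delta\sqrt T+\delta\sum_i\sqrt{h_i}\Big(\int_0^1\zeta_i^2dr\Big)^{1/2},$$

$$\sup\Big|\int a_2dt\Big|\le\delta\sum_i\sqrt{h_i}\int_0^1|\alpha_i|dr.$$

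By Lemma 3 and Minkowski's inequality, both right sides have $L^2$ norm at most $C\delta$. No independence between different indices $i$ is used.

The process $a_2$ is a continuous local martingale starting at zero, and

$$\langle a_2\rangle_T^{1/2}\le\delta\sum_{i\le\nu}i^{3/2}X_i\le\delta\nu^4\sum_{i\ge1}i^{-5/2}X_i.$$

The last series belongs to $L^{4/9}$, because $4/9<1/2$ and $\sum i^{-10/9}<\infty$. Also $\nu^4\in L^{q/40}$. Since $40/q+9/4\le50/q$, Hölder's inequality gives $a_2\in\mathcal H^{q/50}$.

Take $a=a_1+a_2$ with $\delta$ small. ∎

### B. The $k$th Layer

**Definition 3.** A *$k$-pair of order $q$* is a pair $(x,u)$ of adapted càdlàg processes such that

$$x=x_0+\int(Ax+Bu)dt+\int(\bar Ax+\bar Bu)dw+Y \tag{15}$$

and the following conditions hold:

- $Y$ takes values in $S_k$;
- $u,Y\in\mathcal H^q$;
- for some deterministic $\theta<T$, we have $u=0$ and $Y$ constant on $[\theta,T]$.

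Its cost is the expectation of the expression in (2).

A $0$-pair of order $q$ is a true trajectory of (1) with $u\in\mathcal U_q$.

**Lemma 6.** For every $(k+1)$-pair of order $q$ and finite cost, there are $k$-pairs of order $q/50$ whose costs are arbitrarily close to its cost.

*Proof.* Let $(\sigma_j,z_j)$ be a basis of $N_k$. Put $b_j=A\sigma_j+Bz_j$ and $\bar b_j=\bar A\sigma_j+\bar Bz_j$. These vectors span $S_{k+1}$, so

$$Y=\sum_j(b_jY_j+\bar b_j\bar Y_j),$$

where $Y_j,\bar Y_j$ are fixed linear functions of $Y$. Given $\varepsilon>0$, Lemma 5 provides $a_j\in\mathcal H^{q/50}$ such that

$$f=\sum_j\Big[b_j\Big(\int a_jdt-Y_j\Big)+\bar b_j\Big(\int a_jdw-\bar Y_j\Big)\Big]$$

satisfies $E\|f\|^2\le\varepsilon$.

Choose a deterministic $\theta_1\in(\theta,T)$ with $E|f(\theta_1)|^2\le\varepsilon/(T-\theta)$. Replace each $a_j$ by $a_j1_{[t_0,\theta_1)}$. Since $Y$ is constant after $\theta$, this freezes $f$ at time $\theta_1$. We now have

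$$E\|f\|^2+E|f(T)|^2\le C\varepsilon,$$

with $C$ independent of $\varepsilon$.

Let $\Delta$ solve $\Delta=\int A\Delta\,dt+\int\bar A\Delta\,dw+f$. Applying (4) to $\Delta-f$ gives $E\|\Delta\|^2+E|\Delta(T)|^2\le C\varepsilon$. Define

$$\tilde x=x+\Delta+\sum_j\sigma_ja_j,\qquad\tilde u=u+\sum_jz_ja_j,\qquad\tilde Y=\sum_j\sigma_ja_j.$$

Adding (15) to the equation for $\Delta$ cancels $Y$ and shows that $(\tilde x,\tilde u,\tilde Y)$ satisfies (15). The process $\tilde Y$ takes values in $S_k$, and both $\tilde u$ and $\tilde Y$ vanish on $[\theta_1,T]$. So $(\tilde x,\tilde u)$ is a $k$-pair of order $q/50$.

Finally, $Q\sigma_j=0$ and $Rz_j=0$. Hence

$$Q^{1/2}\tilde x=Q^{1/2}(x+\Delta),\qquad R^{1/2}\tilde u=R^{1/2}u,\qquad\tilde x(T)=x(T)+\Delta(T).$$

The square roots of the two costs therefore differ by at most $C\sqrt\varepsilon$. ∎

### C. The Optimal Cost

**Theorem 2.** Under Assumption 1, for every $0\le p\le50^{-\ell}$, $t_0<T$ and $x_0\in\mathbb R^n$,

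$$V_p(t_0,x_0)=x_0'\Pi(t_0)x_0, \tag{16}$$

where $\Pi$ solves the nonsingular Riccati equation (10).

*Proof.* Lemma 2 gives the lower bound.

For the upper bound, let $\xi^*$ solve (7) with $v^*=K\xi^*$. Fix $\theta\in(t_0,T)$. On $[t_0,\theta)$ put

$$x=\xi^*+Fv^*,\qquad u=Gv^*.$$

Put $x(\theta)=\Xi\xi^*(\theta)$, and afterwards let $x$ follow (1) with $u=0$. Define $Y$ by (15).

On $[t_0,\theta]$ we have $\pi x=\xi^*$, so (7) gives $\pi Y=0$. After $\theta$, the process $Y$ is constant. The gain $K$ is smooth and $\sup|\xi^*|$ has all moments, so $u,Y\in\mathcal H^1$. Thus $(x,u)$ is an $\ell$-pair of order $1$.

By (8), (4) and $\Xi'H\Xi=H_*$, its cost tends to $J_*(v^*)=x_0'\Pi(t_0)x_0$ as $\theta\uparrow T$. Applying Lemma 6 a total of $\ell$ times gives $0$-pairs of order $50^{-\ell}$ whose costs approach this value. ∎

When $V_0<V_2$, the controllers just constructed must have infinite expected energy once their cost falls below $V_2$. The number (16) nevertheless has a meaning for classical controllers. It is the best mean cost when rare, very expensive outcomes are capped.

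**Corollary 1.** Under Assumption 1,

$$\lim_{c\to\infty}\ \inf_{u\in\mathcal U_2}E\min\{\mathcal J(u),c\}=x_0'\Pi(t_0)x_0.$$

*Proof.* The infimum increases with $c$, so the limit exists. Take $u\in\mathcal U_0$ and switch it off when $\int|u|^2dt$ reaches $j$. The new controller is in $\mathcal U_2$, and it agrees with $u$ on an event whose probability tends to one as $j\to\infty$. By Theorem 2, the limit is therefore at most $x_0'\Pi(t_0)x_0$.

Conversely, let $\gamma$ exceed the limit. For each $c$, choose $u_c$ with $E\min\{\mathcal J(u_c),c\}\le\gamma$. Switch off its reduced control $v$ when the accumulated running cost reaches $c$. By (12), the resulting controls $v_c$ satisfy $\sup_cE\|v_c\|^2<\infty$.

Associate with a reduced control the vector

$$\eta=\big(Q^{1/2}(\xi+Fv),\,R^{1/2}Gv,\,H_*^{1/2}\xi(T)\big)$$

in the Hilbert space in which $|\eta|^2=J_*(v)$. The vectors $\eta_c$ of the controls $v_c$ are bounded. The optimal vector $\eta^*$ has least norm in an affine subspace containing them, so $\langle\eta_c,\eta^*\rangle=|\eta^*|^2$.

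The event $D_c=\{\mathcal J(u_c)\ge c\}$ has probability at most $\gamma/c$. Outside $D_c$ no switching occurs, and the realized reduced cost is at most $\mathcal J(u_c)$. Thus

$$|\eta^*|^2\le\sqrt\gamma\,|\eta^*|+C|1_{D_c}\eta^*|.$$

Letting $c\to\infty$ gives $x_0'\Pi(t_0)x_0=|\eta^*|^2\le\gamma$. ∎

## V. Solvability and the Terminal Constraint

We first turn approximate steering into exact steering. The dilations in the proof are those of nilpotent approximation [17]. Iteration over intervals accumulating at $T$ is a standard device, used for $p=2$ in [9].

**Theorem 3.** Let $S$ be given by (5) with $Q=0$ and $R=0$. Thus $S$ is the smallest subspace that contains the ranges of $B,\bar B$ and is invariant under $A,\bar A$. Let $0\le p\le50^{-n}$ and $t_0<T$. Then some $u\in\mathcal U_p$ achieves $x(T)=0$ a.s. if and only if $x_0\in S$.

*Proof.* "Necessity". The process $\xi=\pi x$ solves $d\xi=A_*\xi\,dt+\bar A_*\xi\,dw$. Hence $E\xi(T)=e^{A_*(T-t_0)}\pi x_0$, which vanishes only if $x_0\in S$.

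"Sufficiency". We may restrict the system to $S$, so assume $S=\mathbb R^n$. It suffices to take $p=50^{-n}$. Put $W_{-1}=\{0\}$, $W_0=\operatorname{Range}\bar B$, and

$$W_j=W_{j-1}+\bar AW_{j-1}+AW_{j-2}+\operatorname{Range}B,\qquad j\ge1.$$

These subspaces eventually equal $\mathbb R^n$. Let $\pi_j$ be the orthogonal projector onto $Z_j=W_j\cap W_{j-1}^\perp$, and put $\Lambda_h=\sum_jh^{j/2}\pi_j$.

On an interval $[t,t+h]$, rescale by $\tilde x(r)=\Lambda_h^{-1}x(t+hr)$ and $\tilde u(r)=\sqrt h\,u(t+hr)$. This preserves the energy of the input. It gives a system (1) on $[0,1]$ with coefficients

$$h\Lambda_h^{-1}A\Lambda_h,\qquad\sqrt h\,\Lambda_h^{-1}B,\qquad\sqrt h\,\Lambda_h^{-1}\bar A\Lambda_h,\qquad\Lambda_h^{-1}\bar B.$$

As $h\to0$, these converge to

$$A^0=\sum_j\pi_{j+2}A\pi_j,\qquad B^0=\pi_1B,\qquad\bar A^0=\sum_j\pi_{j+1}\bar A\pi_j,\qquad\bar B^0=\bar B.$$

The definition of $W_j$ gives

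$$Z_0=\operatorname{Range}\bar B^0,\qquad Z_1=\bar A^0Z_0+\operatorname{Range}B^0,\qquad Z_j=\bar A^0Z_{j-1}+A^0Z_{j-2}\quad(j\ge2).$$

So the limit system also has $S=\mathbb R^n$.

Fix $\varepsilon>0$ and apply Theorem 2 to the limit system with $H=I$. For each coordinate vector $e_i$, there is $u^i\in\mathcal U_p$ that gives $E|\tilde x(1)|^p<\varepsilon$ from $\tilde x(0)=e_i$. Apply (4) to the difference between the solutions of the limit system and the rescaled system. It shows that the same controls give the same strict bound for all $h\le h_0$, for some $h_0\le(T-t_0)/2$. By linearity, the control $\sum_iy_iu^i$ gives

$$E|\tilde x(1)|^p\le n\varepsilon|y|^p\quad\text{from }\tilde x(0)=y.$$

Choose $\varepsilon$ so that $n\varepsilon|\Lambda_{1/2}^{-1}|^p\le1/2$, and put $h_k=2^{-k}h_0$. Use $u=0$ before $T-2h_0$. On $[T-2h_k,T-h_k)$, use the control above with

$$y=y^{(k)}:=\Lambda_{h_k}^{-1}x(T-2h_k),$$

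driven by the rescaled Brownian increments of that interval. These increments are independent of $y^{(k)}$. Therefore $E|y^{(k+1)}|^p\le\frac12E|y^{(k)}|^p$, and

$$E\|u\|^p\le C\sum_kE|y^{(k)}|^p<\infty.$$

The state is continuous on $[t_0,T]$, and $x(T-2h_k)\to0$ in probability. Hence $x(T)=0$. ∎

**Remark 1.** In $\mathcal U_2$, null controllability from every state requires $B\ker\bar B\ne\{0\}$, among other conditions [9]. Theorem 3 needs no such condition.

We return to general $Q,R,H\ge0$.

**Theorem 4.** Let Assumption 1 hold, and let $0\le p\le50^{-\ell}$ and $t_0<T$.

1. A controller $u\in\mathcal U_p$ is optimal if and only if $v=K\xi$ a.e. in the decomposition (6) and $Mx(T)=0$ a.s.
2. If Problem (LQ$_p$) is solvable at $(t_0,x_0)$ for every $x_0\in S$, then $QS=\{0\}$. The converse holds when $p\le50^{-n}$.
3. Suppose $QS=\{0\}$. Then $\Pi$ is a regular solution of (3) with terminal value $H-M$ and bounded gain. With $\Upsilon,\Gamma$ evaluated at $\Pi$, a controller $u\in\mathcal U_p$ is optimal if and only if
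$$u=-\Upsilon^\dagger\Gamma x+z,\qquad Rz=0,\qquad Mx(T)=0. \tag{17}$$

In particular, the problem is solvable for every $x_0\in\mathbb R^n$ if and only if $QS=\{0\}$ and (17) can be met in $\mathcal U_p$ from every $x_0$.

*Proof.* 1) If the two conditions hold, then $J(u)=J_*(v)=x_0'\Pi(t_0)x_0$, so $u$ is optimal by Theorem 2. The converse follows from (13) and (16), since $\Upsilon_*>0$ and $M\ge0$.

2) For $x_0\in S$ the optimal cost is zero. An optimal trajectory then has $Qx(t)=0$ a.e., and continuity gives $Qx_0=0$.

Conversely, let $QS=\{0\}$. Apply Theorem 3 to (1) with inputs restricted to $\ker R$. The subspace in that theorem is our $S$, because $Q$ has no effect in (5). The resulting trajectory stays in $S$, ends at zero and has zero cost.

3) Now $N=S\times\ker R$. Thus $F=0$, and the columns of $G$ are an orthonormal basis of $\operatorname{Range}R$. The subspace $S$ is invariant under $A,\bar A$ and contains $B\ker R$ and $\bar B\ker R$. Therefore

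$$\pi A=A_*,\quad\pi\bar A=\bar A_*,\quad\pi B=B_*G',\quad\pi\bar B=\bar B_*G',\quad Q=\pi Q\pi.$$

It follows that $\Upsilon=G\Upsilon_*G'$, $\Gamma=G\Gamma_*$ and $\Upsilon^\dagger=G\Upsilon_*^{-1}G'$. So the range condition holds, (10) becomes (3), and $-\Upsilon^\dagger\Gamma=GK$. Condition (17) is now a restatement of 1). ∎

**Remark 2.** Condition (17) has the form proposed in [1], [2]. The terminal correction denoted there by $P_1(T)$ is $-M$, with $M$ given by (9). When $QS=\{0\}$, the constraint is empty if $HS=\{0\}$, and it can be met from every $x_0\in S$ if $p\le50^{-n}$. We do not give a finite test for meeting it in the remaining cases.

## VI. Examples

The example treated in [1] and [5] is $dx=(u_1+u_2)dt+(u_1-u_2)dw$ with $J=Ex(1)^2$. Here $\ell=1$, $S=\mathbb R$, $\Pi=0$ and $M=1$, so (17) reduces to $x(1)=0$, as it does for $p=2$. In the next two examples the exponent matters. In both, $t_0=0$ and $T=1$.

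### A. The Exponent Must Decrease Exponentially

**Theorem 5.** For every $\ell\ge2$, there is a problem satisfying Assumption 1 with $\ell$ layers, $n=2\ell-1$ and $m=1$, and an initial state at which

$$V_p=0\quad\text{for }p\le50^{-\ell},\qquad V_p=2\quad\text{for }p\ge12\cdot4^{-\ell}.$$

*Proof.* Put $k=\ell-1$ and $y_0=u$. Consider

$$dy_j=y_{j-1}dt\quad(1\le j\le k),\qquad dz_j=y_{j-1}dw\quad(1\le j\le k+1),$$

$$J=E\sum_{j=1}^{k+1}\big(\|z_j\|^2+z_j(1)^2\big).$$

Let $z_{k+1}(0)=1$ and let all other initial coordinates be zero. The $j$th layer adds the coordinates $y_j,z_j$ for $j\le k$, and the last layer adds $z_{k+1}$. So there are $\ell$ layers and $S=\mathbb R^n$. Theorem 2 gives the first assertion.

The controller $u=0$ has cost $2$. It remains to show that $J(u)\ge2$ when $u\in\mathcal U_p$ with $p=3\cdot4^{-k}$. We may assume $J(u)<\infty$, so all $\|z_j\|$ and $z_j(1)$ are in $L^2$. We pass integrability down the chain, in the spirit of Norris's lemma [18].

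Suppose $\|y_{j-1}\|\in L^q$ for some $1\le j\le k$. Let $g$ satisfy $g''(z)=(1+z^2)^{-1}$ and $g(0)=g'(0)=0$, where primes on $g$ denote derivatives. Then $|g'|\le2$. Itô's formula and BDG give

$$I_j:=\int_0^1\frac{y_{j-1}^2}{1+z_j^2}dt=2g(z_j(1))-2\int_0^1g'(z_j)y_{j-1}dw\in L^q.$$

By the Cauchy–Schwarz inequality,

$$\sup|y_j|\le I_j^{1/2}(1+\|z_j\|^2)^{1/2}.$$

Hölder's inequality then shows that

$$\|z_{j+1}y_j\|\le\|z_{j+1}\|\sup|y_j|\in L^r,\qquad\frac1r=\frac1{2q}+1.$$

Itô's formula also gives

$$\|y_j\|^2=z_{j+1}(1)^2-z_{j+1}(0)^2-2\int_0^1z_{j+1}y_j\,dw.$$

Since $r<1$, BDG shows that $\|y_j\|\in L^{2r}$.

Starting from $q_0=p$, we conclude that $\|y_j\|\in L^{q_j}$, where $1/q_j=1/(4q_{j-1})+1/2$. In particular,

$$\frac1{q_k}=\frac23+4^{-k}\Big(\frac1p-\frac23\Big)\le1.$$

Hence $z_{k+1}$ is a true martingale with mean one. Thus $Ez_{k+1}(t)^2\ge1$ for all $t$, and $J(u)\ge2$. ∎

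### B. The Exponent Two Can Be Critical

For a parameter $\gamma$, consider

$$\begin{aligned}
dx_1&=(x_2+u)dt, & dx_2&=u\,dw,\\
dx_3&=x_4dt+2x_1dw, & dx_4&=2x_5dt+(\gamma x_1+2x_2)dw,\\
dx_5&=(\gamma x_2+u)dw,
\end{aligned}$$

with $x_0=(1,0,0,0,0)'$ and $J=Ex_3(1)^2$.

**Theorem 6.**

1. If $\gamma=2$, then $V_p=0$ for every $p<2$, and this value is attained. However, $V_2\ge1/2$.
2. If $\gamma=-2$, then Problem (LQ$_2$) has a unique optimal controller at $(0,x_0)$. However, Problem (LQ$_p$) is not solvable there for any $p>2$.

*Proof.* Put

$$s=1-t,\quad k=2+\gamma s,\quad y=x_1+sx_2,\quad \chi=x_3+sx_4+s^2x_5,\quad e=ky+s^2u.$$

Direct calculation gives

$$dy=u\,dt+su\,dw,\quad y(0)=1,\qquad d\chi=e\,dw,\quad\chi(0)=0.$$

Since $\chi(1)=x_3(1)$, we have $J(u)=E\|e\|^2$ on $\mathcal U_2$.

The equation $e=0$ determines the feedback $u^\circ=-ky/s^2$ on $[0,1)$. Under this feedback, $y$ is a positive linear diffusion. For $r>0$ we have $y^r=m_rZ_r$, where $Z_r$ is a positive martingale on $[0,1)$ with mean one, and

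$$m_r(t)=\exp\int_0^t\frac r{s^2}\Big[\frac{r-1}2k^2-k\Big]dt.$$

As $s\to0$, $\log m_r\sim2r(r-2)/s$ for $r\ne2$. For $r=2$ we have $m_2=s^{-2\gamma}e^{\gamma^2t}$.

If $0<p<r<2$, the exponential decay of $m_r$ gives $\|u^\circ\|\le C(\sup Z_r)^{1/r}$. Since $\Pr(\sup Z_r\ge c)\le1/c$, it follows that $u^\circ\in\mathcal U_p$. Its cost is zero.

1) Let $\gamma=2$ and $u\in\mathcal U_2$. Substituting $s^2u=e-ky$ shows that the drift of $\frac12s^3y^2$, plus $e^2$, equals

$$\tfrac12\big[(1+4s)(sy)^2-2(1+2s)(sy)e+(2+s)e^2\big].$$

This is nonnegative, because $(1+4s)(2+s)\ge(1+2s)^2$. The stochastic integral in Itô's formula is a martingale, since $\sup|y|$ and $\|u\|$ are in $L^2$. The process $\frac12s^3y^2$ starts at $1/2$ and ends at zero. Taking expectations gives $J(u)\ge1/2$.

2) Let $\gamma=-2$. Then $E\|u^\circ\|^2=\int_0^1k^2e^{4t}dt<\infty$. So $V_2=0$, and $u^\circ$ is the only optimal controller in $\mathcal U_2$.

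For $p>2$, we have $Ey(t)^p=m_p(t)\to\infty$ as $t\to1$. By (4), $u^\circ\notin\mathcal U_p$. Since $V_p=V_2$, no optimal controller exists in $\mathcal U_p$. ∎

**Remark 3.** For $t<1$, the matrix of the quadratic form $\chi^2$ solves (3) with $\Upsilon=s^4>0$, and it tends to $H$ as $t\to1$. Its gain is unbounded. So the range condition on $[t_0,T)$ cannot replace the boundedness hypothesis in Theorem 1.

## VII. Conclusions

For time-invariant systems with positive semi-definite weights, the moment condition on the controller is part of the irregular LQ problem. For $p\le50^{-\ell}$, the optimal cost is given by $\ell\le n$ layers of linear algebra and one nonsingular Riccati equation. Optimality then amounts to a feedback relation and an explicit terminal constraint. Theorems 2 and 5 show that the largest exponent for which this cost formula always holds decreases exponentially with $\ell$, while Theorem 6 shows that the cost can also jump at $p=2$. We have not determined the exact exponential rate, or $V_p$ for general systems at intermediate exponents.

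## References

[1] H. Zhang and J. Xu, "On irregular linear quadratic control: Stochastic case," arXiv:1712.08866, 2017.

[2] H. Zhang and J. Xu, "The difference and unity of irregular LQ control and standard LQ control and its solution," arXiv:2001.07001, 2020.

[3] M. L. J. Hautus and L. M. Silverman, "System structure and singular control," *Linear Algebra Appl.*, vol. 50, 1983.

[4] J. C. Willems, A. Kitapçi, and L. M. Silverman, "Singular optimal control: A geometric approach," *SIAM J. Control Optim.*, vol. 24, 1986.

[5] J. Sun, X. Li, and J. Yong, "Open-loop and closed-loop solvabilities for stochastic linear quadratic optimal control problems," *SIAM J. Control Optim.*, vol. 54, 2016.

[6] H. Wang, J. Sun, and J. Yong, "Weak closed-loop solvability of stochastic linear-quadratic optimal control problems," arXiv:1806.05215.

[7] F. Zhang, Z. Yang, and Q. Meng, "Degenerate stochastic linear–quadratic control and backward stochastic Riccati equations with compensating measures," arXiv:2612.01354, 2026.

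[8] D. Goreac, "A Kalman-type condition for stochastic approximate controllability," *C. R. Math. Acad. Sci. Paris*, vol. 346, 2008.

[9] Q. Lü and Y. Wang, "A unified Kalman-type classification of controllability for linear stochastic systems," arXiv:2610.14975, 2026.

[10] Y. Wang, D. Yang, J. Yong, and Z. Yu, "Exact controllability of linear stochastic differential equations and related problems," arXiv:1603.07789, 2016.

[11] V. Barbu and L. Tubaro, "Exact controllability of stochastic differential equations with multiplicative noise," arXiv:1711.01139, 2017.

[12] R. M. Dudley, "Wiener functionals as Itô integrals," *Ann. Probab.*, vol. 5, 1977.

[13] D. J. H. Garling, "The range of stochastic integration," *Ann. Probab.*, vol. 6, 1978.

[14] J. M. Harrison and D. M. Kreps, "Martingales and arbitrage in multiperiod securities markets," *J. Econom. Theory*, vol. 20, 1979.

[15] D. Revuz and M. Yor, *Continuous Martingales and Brownian Motion*, 3rd ed. Springer, 1999.

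[16] J. Yong and X. Y. Zhou, *Stochastic Controls: Hamiltonian Systems and HJB Equations*. Springer, 1999.

[17] L. P. Rothschild and E. M. Stein, "Hypoelliptic differential operators and nilpotent groups," *Acta Math.*, vol. 137, 1976.

[18] J. Norris, "Simplified Malliavin calculus," in *Séminaire de Probabilités XX*. Springer, 1986.
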